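# Experimentation, Imitation, and the Critical Share of Experimenters

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many imitators can a group of experimenters carry before it stops learning the equilibrium? We study this question in the quadratic game of Gale and Rosenthal, extended to $m$ experimenters who test new actions against the standing actions of the others. The leading example is linear Cournot oligopoly with a homogeneous good and $k$ imitators. There, play converges with probability one if $k\le m+c\log m$. If $k\ge m+C\log m$ and $k/m$ is bounded, then from generic initial conditions it does not converge even in probability. Neither constant depends on the speed of imitation. With differentiated substitutes the critical number of imitators is again proportional to $m$ to first order, but the logarithm is replaced by a power of $m$, whose exponent we determine.

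## 1 Introduction

Gale and Rosenthal (1999), hereafter GR, study a population in which one agent searches at random for better responses while the rest move toward the average action. Under strategic substitutes the imitators magnify each of the experimenter's moves, and this can make the equilibrium unstable. The damage is limited, however. Play either converges with probability one or is "not too unstable," meaning that it still converges in probability. Gale and Rosenthal (2001) locate the boundary between these two cases.

In both papers the analysis is confined to a single experimenter. Here we let the composition of the population vary and ask what share of it must experiment for the equilibrium to be learned.

There are $m$ experimenters and $k$ imitators. Agent $i$ has GR's payoff function, which we write as
$$-(q_i-B\bar q_{-i})^2=-\Big(q_i+\sigma\sum_{j\ne i}q_j\Big)^2,\qquad \sigma=\frac{-B}{m+k-1}.$$
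We assume $0\le\sigma\le 1/2$. The better responses are then those of a Cournot oligopoly with constant unit costs and inverse demands $1-q_i-2\sigma\sum_{j\neq i}q_j$, once outputs are measured from their equilibrium level and sign constraints are ignored. The good is homogeneous when $\sigma=1/2$.

The relevant measure of the weight of the imitators is
$$\beta=\sigma k/m .$$
Each $\sigma$ also determines an exponent $p\in(2,4]$, the root of an explicit equation given in Section 2.3. It equals $4$ exactly when $\sigma$ is $0$ or $1/2$. Put
$$w_m=\begin{cases}m^{1-p/2}&\text{if }p<4,\\ (1+\tfrac12\log m)/m&\text{if }p=4.\end{cases}$$
There are two main results, both valid for every speed of imitation.

- If $\beta\le \frac12+c\,w_m$, play converges to the equilibrium with probability one from every initial condition (Theorem 4).
- If $\frac12+C\,w_m\le\beta\le\bar\beta$ and no experimenter starts exactly at the equilibrium action, play does not converge even in probability. The expected fraction of time spent near the equilibrium vanishes with the size of the neighborhood (Theorem 7). The bound $\bar\beta$ is arbitrary, and $C$ depends on it.

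Thus a large homogeneous Cournot market needs about half of its firms to experiment, and the imitators can outnumber them by a margin of order $\log m$.

The number $1/2$ has a simple source. Near the equilibrium successes are rare, so they come one at a time and the imitators catch up in between. An experimenter whose action exceeds his best response by $r$ moves, when he succeeds, by $-2Ur$, where $U$ is uniform on $[0,1]$. Once the imitators have followed, his gap is $(1-2(1+\beta)U)r$. Its mean square is $r^2$ exactly when $\beta=1/2$.

The correction $w_m$ is less obvious. Convergence depends on the expected *logarithm* of the distance from equilibrium, which variance pulls down. If all experimenters had gaps of similar size, this would shift the threshold by order $1/m$. But one experimenter's error moves the aggregate, and can be passed on to another in magnified form. Heuristically, the proportion of moves exceeding $z$ times the typical size is then about $z^{-p}$, up to $z\approx\sqrt m$. These rare large moves supply most of the variance, and they work in favor of convergence.

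Section 2 develops the tools, and Sections 3 and 4 prove the two theorems. Limitations and related work are discussed in Section 5. The longer proofs are in the Appendix.

We close this section with the formal model. The state is $\Phi_t=(X_t,Y_t)\in\mathbb R^m\times\mathbb R$, where $X_t$ lists the experimenters' actions, $\bar X_t$ is their average, and $Y_t$ is the imitators' average action. The laws of motion are
$$Y_t=\lambda\bar X_{t-1}+(1-\lambda)Y_{t-1},\qquad 
X_{it}=\begin{cases}X_{i,t-1}+\omega_{it}&\text{if }|\tilde r_{it}+\omega_{it}|\le|\tilde r_{it}|,\\ X_{i,t-1}&\text{otherwise,}\end{cases}$$
where the $\omega_{it}$ are independent and uniform on $[-1,1]$, and
$$\tilde r_{it}=X_{i,t-1}+\sigma\sum_{j\ne i}X_{j,t-1}+\beta mY_t .$$
We treat $m\ge1$, $\sigma\in[0,1/2]$, $\beta>0$ and $\lambda\in(0,1)$ as free parameters. For $m=1$ this is GR's base-case model with $B=-\beta$. The case $\sigma=0$, $\beta=-B/m$ describes a continuum of imitators, so that each experimenter's payoff is $-(x_i-By)^2$.

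The letters $c,C$ denote positive constants that depend only on $\sigma$ and on an upper bound $\bar\beta$ for $\beta$. The letters $c',C'$ denote positive constants that may depend on all the parameters. Both may change from line to line.

## 2 The Model with Many Experimenters

Put $\theta=1-\sigma$, $\gamma=\sigma+\beta$ and $\delta=\beta-\frac12$. For $x\in\mathbb R^m$ define
$$u_i=\sqrt\theta\,x_i,\qquad v=\sqrt\gamma\sum_jx_j,\qquad r_i=\sqrt\theta\,u_i+\sqrt\gamma\,v,\qquad H(x)=\|x\|^2=\sum_iu_i^2+v^2 .$$
If $e_i$ is the $i$-th unit vector, then
$$H(x+ze_i)=H(x)+2r_iz+(1+\beta)z^2.\tag{1}$$

At the state $(x,y)$, let $\ell=y-\bar x$ be the imitators' lag and let $R=\|x\|+|\ell|$. In the next period experimenter $i$ faces the gap $\tilde r_i=r_i+\beta m(1-\lambda)\ell$. He accepts a step if it lies in the interval $\mathcal B(\tilde r_i)$ with endpoints $0$ and $-2\tilde r_i$. If $s$ is the vector of accepted steps, the new lag is
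$$\ell'=(1-\lambda)\ell-\bar s.\tag{2}$$
The next state is almost surely continuous in the current one, so $\Phi$ is a Feller chain.

### 2.1 Stability in the Large

**Lemma 1** *There is a compact set that $\Phi$ visits infinitely often with probability one, from any initial condition. Moreover, $T^{-1}\sum_{t<T}ER_t$ is bounded in $T$, and every neighborhood of the origin is reached with positive probability.*

**Proof:** We have $Es_i=-\operatorname{sgn}(\tilde r_i)\min\{\tilde r_i^2,1/4\}$, so $r_iEs_i\le-|r_i|/4+C'(1+|\ell|)$. Also $\ell'^2\le(1-\lambda)\ell^2+1/\lambda$. Since steps are bounded, the expected change in $H+\ell^2$ is at most $C'-c'R$. The first two claims follow by summing this inequality, with and without stopping.

Let $\mathcal R$ be the closure of the union of the supports of the $\Phi_t$. By the Feller property, $\mathcal R$ contains the support of the transition from each of its points. All experiments fail with probability at least $2^{-m}$, so $(x,y)\in\mathcal R$ implies $(x,\bar x)\in\mathcal R$. Choose $(x,\bar x)\in\mathcal R$ to minimize $H$. If $x\ne0$, some $r_i$ is nonzero, and by (1) a small accepted step by $i$ lowers $H$. Hence $x=0$. ■

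### 2.2 Play Near the Equilibrium

For small $R$ the intervals $\mathcal B(\tilde r_i)$ lie in $[-C'R,C'R]\subset[-1,1]$. Summing over the set $J$ of successful experimenters gives
$$Ef(x+s)-f(x)=\sum_{J\ne\emptyset}2^{-|J|}\prod_{i\notin J}(1-|\tilde r_i|)\int_{\prod_{i\in J}\mathcal B(\tilde r_i)}[f(x+s)-f(x)]\,ds.\tag{3}$$
The intervals $\mathcal B(\tilde r_i)$ and $\mathcal B(r_i)$ differ by a set of length at most $C'|\ell|$. Ignoring the lag and simultaneous successes therefore leads to the operator
$$\mathcal Lf(x)=\sum_i\frac12\int_{\mathcal B(r_i)}[f(x+ze_i)-f(x)]\,dz=\sum_i|r_i|\,E[f(x-2Ur_ie_i)-f(x)].$$
We shall find Lyapunov functions for $\mathcal L$ and then use (3) to carry them over to $\Phi$.

Call the move from $x$ to $x'=x-2Ur_ie_i$ a *jump* by $i$. By (1), it changes $H$ by
$$\Delta H=\frac{r_i^2}{1+\beta}\big[(1-2(1+\beta)U)^2-1\big],\qquad E\Delta H=\tfrac43\delta r_i^2.\tag{4}$$
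Among the coordinates $u_1,\dots,u_m,v$, it affects only $u=u_i$ and $v$, which become
$$u'=(1-a_1U)u-gUv,\qquad v'=(1-a_2U)v-gUu,\tag{5}$$
where $a_1=2\theta$, $a_2=2\gamma$ and $g=\sqrt{a_1a_2}$. The *critical coefficients* are those for $\beta=1/2$:
$$a_1=2-2\sigma,\qquad a_2=1+2\sigma,\qquad g^2=2+2\sigma(1-2\sigma).$$

### 2.3 The Transmission of Errors

In this subsection $1/2\le\beta\le\bar\beta$. Write $M=\max\{|u|,|v|\}$, $\mu=\min\{|u|,|v|\}$ and $r=\sqrt\theta u+\sqrt\gamma v$, adding a subscript $i$ when $u=u_i$. Then
$$cM-C\mu\le|r|\le CM.\tag{6}$$
Fix $K\ge2$, depending only on $\bar\beta$, such that $|u'|,|v'|\le KM$. Write $\hat z=\min\{|z|,1\}$.

A *pair* $f=(f_1,f_2)$ consists of two even functions that vanish at $0$. A single function stands for the pair with two equal components. Define
$$f[x]=\sum_if_1(u_i)+f_2(v),\qquad Df(u,v)=E[f_1(u')+f_2(v')]-f_1(u)-f_2(v).$$
The pair $Sf$, given by $(Sf)_1(z)=Df(z,0)$ and $(Sf)_2(z)=Df(0,z)$, describes how an isolated error splits in two. We write $D_0$ and $S_0$ when the critical coefficients are used in (5).

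Suppose $f$ has Lipschitz constant $b$ on $[-KM,KM]$. Then (5) gives
$$|Df(u,v)-Sf(M)|\le Cb\mu,\qquad|Df(u,v)-D_0f(u,v)|\le Cb\delta M.\tag{7}$$
Here $Sf(M)$ means the first component if $|u|\ge|v|$ and the second otherwise. The first inequality also holds for $D_0$ and $S_0$.

On pairs of multiples of $|z|^q$, the operator $S_0$ acts as $A(q)-I$, where, with the critical coefficients,
$$A(q)=\frac1{q+1}\begin{pmatrix}\dfrac{1+(a_1-1)^{q+1}}{a_1}&g^q\\ g^q&\dfrac{1+(a_2-1)^{q+1}}{a_2}\end{pmatrix}.$$
Let $\Lambda(q)$ be the largest eigenvalue of $A(q)$.

**Lemma 2** *There is a unique $p>2$ with $\Lambda(p)=1$. We have $\Lambda<1$ on $(2,p)$, $\Lambda>1$ on $(p,\infty)$, and $\Lambda'(p)>0$. If $\sigma\in\{0,1/2\}$ then $p=4$, and otherwise $p<4$.*

**Proof:** See Appendix.

Let $h_q$ be the pair obtained by multiplying $|z|^q$ by the positive unit eigenvector, so that $S_0h_q=(\Lambda(q)-1)h_q$. Define a pair $\chi$, and a function $w$ on $(0,1]$, by
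$$\begin{aligned}\chi&=h_p-h_4,& w(z)&=z^{p-2}&&\text{if }p<4,\\ \chi&=-\partial_qh_q|_{q=4},& w(z)&=z^2\log(e/z)&&\text{if }p=4.\end{aligned}$$
Then $w_m=w(m^{-1/2})$. The function $w$ is increasing and $w(z)/z^{p-2}$ is nonincreasing, so
$$w(z)\le w_m\max\{1,\sqrt m\,z\}^{p-2}.\tag{8}$$
In both cases $\chi$ is $C^2$ and positive for small $z\neq0$. By Lemma 2 and direct differentiation, there is $c_0>0$ with
$$S_0\chi=-c_0h_4,\qquad|\chi_j''(z)|\le Cw(\hat z)\quad(0<|z|\le2K).\tag{9}$$
We fix $\tau\in(0,1/8]$ with $p-\tau>2$.

The next lemma controls the error terms in (6) and (7) after summation over experimenters. Its second part reflects the fact that few experimenters can be far from equilibrium at once, whereas a large aggregate is felt by all of them.

**Lemma 3** *(a) If $\Psi\geq 0$ is convex and increasing on $[0,\infty)$ and $\Psi(2z)\le32\Psi(z)$, then $\sum_i\Psi(M_i)\le C\sum_i\Psi(|r_i|)$.*

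*(b) Let $\xi_i=\sqrt m\,\hat M_i$ and $N(x)=\sum_i\hat u_i^2$. If $2\le q\le5$, $0\le d\le1/8$ and $0<\eta<1$, then*
$$\sum_i\mu_i\xi_i^q\le2\eta\sum_iM_i\xi_i^{q-d}+\eta^{-24}(1+N)^3\sum_iM_i\xi_i^2 .$$

**Proof:** See Appendix.

## 3 Asymptotic Stability

**Theorem 4** *For each $\sigma\in[0,1/2]$ there is $c>0$ with the following property. For all $m$ and $\lambda$, if $0<\beta\le\frac12+cw_m$, then from any initial condition $\Phi$ converges to the origin with probability one.*

The proof begins with the direction of $x$. Let $\Sigma=\{x:H(x)=m\}$, and extend functions on $\Sigma$ to be homogeneous of degree zero. For small $\epsilon>0$, $Q=I+\epsilon\mathcal L$ is a Feller transition operator on $\Sigma$. Given a $Q$-invariant probability $\pi$, write
$$\langle f(u,v)\rangle=\int\frac1m\sum_if(u_i,v)\,d\pi .$$
The main step is to show that large moves occur often enough.

**Lemma 5** *There is $c>0$ such that, for all $m$, all $\delta\in[0,1]$ and all invariant $\pi$,*
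$$\delta\langle M^3\rangle+\langle M^5\rangle/m\ \ge\ c\,w_m\langle M^3\rangle .$$

**Proof:** See Appendix.

**Proposition 6** *There is $c>0$ such that, if $\delta\le cw_m$, some continuous function $V$, positive off the origin and homogeneous of some degree $\alpha>0$, satisfies $\mathcal LV\le-c'\|x\|^{1+\alpha}$.*

**Proof:** Let $F=\mathcal L\log H$ on $\Sigma$. By (1), $r_i^2\le(1+\beta)H$. Hence, by (4), $H(x')/H(x)$ lies between $1$ and $(1-2(1+\beta)U)^2$. It follows that $F$ is continuous, and that the jumps of $\log H$ are bounded above and have bounded second moments.

We claim that $\int F\,d\pi<0$ for every invariant $\pi$. If $\delta\le0$, then $F<0$ by (4) and the strict form of Jensen's inequality. If $0<\delta\le 1$, use $E(\Delta H)^2\ge cr_i^4$ and the inequality $\log(1+z)\le z-cz^2$ for $-1<z\le C$. Lemmas 3(a) and 5 give
$$\int F\,d\pi\le C\delta\langle M^3\rangle-c\langle M^5\rangle/m\le(C\delta-cw_m)\langle M^3\rangle,$$
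which is negative when $\delta/w_m$ is small.

Consequently $n^{-1}\sum_{j<n}Q^jF<0$ everywhere on $\Sigma$ for some $n$. Otherwise a weak limit of averaged distributions would be an invariant $\pi$ with $\int F\,d\pi\ge0$. Put $W=(\epsilon/n)\sum_{j<n}\sum_{l<j}Q^lF$. Then, on $\Sigma$,
$$\mathcal L(\log H+W)=\frac1n\sum_{j<n}Q^jF\le-c' .$$
Since $e^z\le1+z+z^2$ for $z\le1$, the function $V=(He^W)^{\alpha/2}$ satisfies $\mathcal LV\le-c'$ on $\Sigma$ when $\alpha$ is small. Homogeneity gives the result. ■

**Proof of Theorem 4:** Take $V$ from Proposition 6. The integrands in (3) are at most $C'R^\alpha$ in absolute value, so for small $R$
$$EV(x+s)-V(x)\le-c'\|x\|^{1+\alpha}+C'|\ell|R^\alpha+C'R^{2+\alpha}.$$
Now consider $|\ell|R^\alpha$. If nobody succeeds, it is multiplied by at most $1-\lambda$. Somebody succeeds with probability at most $C'R$, and its new value is then at most $C'R^{1+\alpha}$. Its expected change is therefore at most $-\lambda|\ell|R^\alpha+C'R^{2+\alpha}$.

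Hence, for $L$ large and then $\eta_0$ small, the function $V+L|\ell|R^\alpha$ has expected change at most $-c'R^{1+\alpha}$ on $\{R\le\eta_0\}$. This function is continuous, vanishes at the origin, and is bounded away from zero on $\{R>\eta_0\}$. By the maximal inequality for supermartingales, there is an open neighborhood $O$ of the origin from which $\Phi$ stays in $\{R\le\eta_0\}$ forever with probability at least $1/2$. On that event $\sum_tR_t^{1+\alpha}<\infty$ almost surely, so $\Phi_t\to0$.

The probability of reaching $O$ is lower semicontinuous in the initial state, and it is positive by Lemma 1. Thus the probability of convergence is bounded away from zero on a compact set that is visited infinitely often. Lévy's zero-one law completes the proof. ■

## 4 Instability and Long-Run Behavior

The margin in Theorem 4 is of the right order. Beyond a larger multiple of $w_m$, even the weak convergence found by GR is lost.

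**Theorem 7** *For each $\sigma\in[0,1/2]$ and $\bar\beta>1/2$ there are $C,\kappa>0$ with the following property. For all $m$ and $\lambda$, if $\frac12+Cw_m\le\beta\le\bar\beta$ and $X_{i0}\ne0$ for every $i$, then*
$$\sup_T\frac1T\sum_{t<T}E\|X_t\|^{-\kappa}<\infty .$$
*In particular, $X_t$ does not converge to $0$ in probability, $\Pr[X_t\to0]=0$, and $\Phi$ has an invariant probability measure that gives no weight to $\{x=0\}$.*

Near the origin the chain waits about $1/\|x\|$ periods between moves. To bound the time spent there, we use a Lyapunov function that grows faster than $1/\|x\|$. It has the form
$$V(x)=\int_0^\infty\rho^\kappa e^{-\nu\phi[\rho x]}\,d\rho,\tag{10}$$
where the pair $\phi$ is close to $z^2-\chi$ for small $z$ and grows logarithmically for large $z$.

**Proposition 8** *There are $C>0$ and $\kappa\in(0,1)$ such that, if $\frac12+Cw_m\le\beta\le\bar\beta$, some function $V$ has the following properties at every $x$ with no zero coordinate:*

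*(a) $\mathcal LV(x)\le-c'\|x\|V(x)$;*

*(b) $c'\|x\|^{-1-\kappa}\le V(x)\le C'\|x\|^{-2\kappa}\sum_i|x_i|^{\kappa-1}$;*

*(c) $\int_{[-z,z]^J}V(x+s)^2\,ds\le C'z^{|J|}V(x)^2$ for all $z>0$ and all nonempty $J\subset\{1,\dots,m\}$.*

**Proof:** See Appendix.

**Proof of Theorem 7:** In this proof primed constants may also depend on the initial condition. With probability one no coordinate of $X_t$ is ever zero. By (2), $|\ell_t|\le\max\{|\ell_0|,1/\lambda\}$. Write $V_t=V(X_t)$. Property (c) with $z=1$ gives
$$E[V_{t+1}\mid\Phi_t]\le C'V_t.\tag{11}$$

*Step 1: the drift near the origin.* Apply (c) and the Cauchy–Schwarz inequality to each discrepancy between (3) and $\mathcal L$. For small $R$,
$$EV(x+s)-V(x)\le\big(-c'\|x\|+C'\sqrt{R|\ell|}+C'R^2\big)V(x),$$
$$E[|\ell'|V(x+s)]\le\big((1-\lambda)|\ell|+C'R^2\big)V(x).$$
So, for $L$ large and then $\eta_0$ small, $(1+L|\ell|)V$ has expected change at most $-c'RV$ on $\{R\le\eta_0\}$. Summing, and using (11) elsewhere, we obtain
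$$\sum_{t<T}E[R_tV_t;R_t\le\eta_0]\le C'+C'\sum_{t<T}E[V_t;R_t>\eta_0].$$
By (b), $\|X_t\|^{-\kappa}$ is at most $C'R_tV_t$ and also at most $1+C'V_t$. It therefore suffices to bound the last sum by $C'T$.

By (2), there are $\eta_1>0$ and $j_0$ such that $R_t\le\eta_0$ whenever $\|X_{t-j}\|\le\eta_1$ for all $0\le j\le j_0$. In view of (11) and (b), it is then enough to bound $\sum_{t<T}E[|X_{it}|^{\kappa-1};\|X_t\|>\eta_1]$ by $C'T$ for each $i$. This follows by integration once we show that, for all small $\epsilon$,
$$\sum_{t<T}\Pr\big[|X_{it}|\le\epsilon,\ \|X_t\|>\eta_1\big]\le C'\epsilon T.\tag{12}$$

*Step 2: proof of (12).* We claim that there is $\eta_2\in(0,1/4)$ such that, whenever $|x_i|\le\eta_2$ and $\|x\|>\eta_1$, the $i$-th action leaves $[-\eta_2,\eta_2]$ within two periods with probability at least $c'$.

If $|\tilde r_i|\ge2\eta_2$, it leaves at once with probability at least $\eta_2$. Otherwise, since $\tilde r_j-\tilde r_i=\theta(x_j-x_i)$, some $j\ne i$ has $|\tilde r_j|\ge c'\eta_1$, provided $\eta_2$ is small. With probability at least $c'$, only $j$ moves. His step is then uniform on an interval whose length is bounded below independently of $\eta_2$. The next value of $\tilde r_i$ is an affine function of this step, with slope $\sigma+\beta\lambda>0$. For small $\eta_2$ it therefore exceeds $2\eta_2$ in absolute value with conditional probability at least $1/2$. This proves the claim.

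Let $\epsilon<\min\{\eta_2,|X_{i0}|\}$. By the claim, each sojourn of $X_{it}$ in $[-\epsilon,\epsilon]$ contains, in conditional expectation, at most $C'$ dates with $\|X_t\|>\eta_1$. A sojourn begins at any given date with probability at most $\epsilon$. This proves (12), and with it the bound in the theorem.

*Step 3: consequences.* Markov's inequality gives $T^{-1}\sum_{t<T}\Pr[\|X_t\|\le\epsilon]\le C'\epsilon^\kappa$. This excludes convergence in probability, and by Fatou's lemma it gives $\Pr[X_t\to0]=0$. By Lemma 1 the averaged distributions of $\Phi$ are tight. Any limit point is invariant, by the Feller property, and $\|x\|^{-\kappa}$ is integrable with respect to it. ■

Substituting $\beta=k/(2m)$ in the two theorems gives the leading example.

**Corollary A** *Consider the homogeneous Cournot market, $\sigma=1/2$, with $m\ge2$ experimenters and $k$ imitators. There is an absolute constant $c>0$ such that play converges with probability one whenever $k\le m+c\log m$. For each $L>1$ there is $C$ such that the conclusions of Theorem 7 hold whenever $m+C\log m\le k\le Lm$ and no experimenter starts at the equilibrium output.*

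In the same two-sided sense, for $0<\sigma<1/2$ the critical number of imitators exceeds $m/(2\sigma)$ by a term of order $m^{2-p/2}$. For example, $\sigma=1/4$ gives $p\approx2.66$, and an excess over $2m$ of order about $m^{0.67}$. With a continuum of imitators, the critical value of $|B|$ exceeds $m/2$ by a term of order $\log m$.

## 5 Discussion

### 5.1 Model Variations and Limitations

*Virtual experiments.* We have kept GR's convention that a trial is invisible to other agents unless it is adopted. In the simulations with several experimenters described in their Section 5.1, simultaneous trials also disturb one another's test payoffs. The two specifications coincide when $\sigma=0$. When $\sigma>0$, the second introduces noise even at the equilibrium, and our theorems do not cover it.

*The critical window.* The theorems determine the sign and order of the correction to $\beta=1/2$, but not its constant. They do not show that there is a single transition between $\frac12+cw_m$ and $\frac12+Cw_m$. They do show that, for $\beta\le\bar\beta$, any parameters at which play from generic initial conditions converges in probability but not almost surely must lie in this window.

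*Range of parameters.* Because $\beta\le\bar\beta$, the hypothesis of Theorem 7 can be met only when $m$ is large. The assumption $\sigma\le1/2$ is used in Lemma 2 and in the Appendix, and we make no claim for larger $\sigma$.

### 5.2 Related Literature

The closest work is GR and its addendum, Gale and Rosenthal (2001). The model is theirs, as is the idea of studying the chain near the origin through its successful experiments. GR also suggest that the case of several experimenters deserves analysis. To our knowledge, the critical composition of the population has not been determined before.

Friedman and Mezzetti (2001) and Dindoš and Mezzetti (2006) prove convergence results for random better replies in populations without imitators. Schipper (2009) and Cerboni Baiardi and Naimzada (2019) mix imitators with optimizing firms in Cournot markets. The first studies stochastic stability under rare mistakes, and the second a deterministic system. Our threshold instead reflects the dispersion of successful experiments around the best response.

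Equation (5) resembles the exchange rules in kinetic models of wealth that conserve the total only in the mean. Matthes and Toscani (2008) obtain Pareto tails in such models from the root of a moment equation, in the tradition of Kesten (1973) and Goldie (1991). Our exponent $p$ is defined in the same spirit. Cortez (2018) studies the corresponding finite populations. In those models the rate of interaction does not depend on the state, whereas here it is proportional to the gap.

Velasco, López and Pazó (2021) argue, for globally coupled maps, that a power tail governs the finite-size correction to a Lyapunov exponent. Theorems 4 and 7 establish a counterpart of that phenomenon for the present model. Finally, the averaging over directions in Proposition 6 goes back to Khasminskii (1967). Passing from invariant measures to a Lyapunov function is standard in the theory of stochastic persistence; see Benaïm and Schreiber (2019).

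## Appendix

### Proof of Lemma 2

For $a\in[1,2]$ let
$$s_a(q)=\frac1{q+1}\Big[\frac{1+(a-1)^{q+1}}a+(a(3-a))^{q/2}\Big].$$
The row sums of $A(q)$ are $s_{a_1}(q)$ and $s_{a_2}(q)$. We have $s_a(2)=1$ and, since $2\le a(3-a)\le9/4$,
$$s_a'(2)\le\tfrac13\big(-1+\tfrac98\log\tfrac94\big)<0 .$$
By compactness there is $p_0>2$ such that
$$s_a(p_0)<1\quad\text{for all }a\in[1,2].\tag{13}$$
Thus $\Lambda(2)=1$ and $\Lambda(p_0)<1$, while $\Lambda(q)\ge g^q/(q+1)\to\infty$. The eigenvalue is simple, hence smooth in $q$. It is convex, being the maximum of the convex functions $z^{\top}A(q)z$ over nonnegative unit vectors $z$. This proves the first two sentences of the lemma.

If $\sigma\in\{0,1/2\}$, then $\Lambda(q)=(1+2^{q/2})/(q+1)$, so $p=4$. Otherwise $g^2>2$, and expanding with $a_1+a_2=3$ gives
$$\det(I-A(4))=-\tfrac25g^2(g^2-1)(g^2-2)<0 .$$
Hence $\Lambda(4)>1$ and $p<4$. ■

### Proof of Lemma 3

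(a) The average of the $r_i$ is $(\theta/m+\gamma)\sum_jx_j$, so $\sqrt\gamma|v|\le m^{-1}\sum_i|r_i|$. By Jensen's inequality, $m\Psi(|v|)\le C\sum_i\Psi(|r_i|)$. Now use $M_i\le C(|r_i|+|v|)$.

(b) Terms with $\xi_i\le\eta^{-8}(1+N)$ are covered by the second sum on the right. Terms with $\mu_i\le\eta M_i\xi_i^{-d}$ are covered by half of the first. Let $J$ be the set of remaining indices, suppose it is nonempty, and put $\xi_*=\max_J\xi_i$.

For $i\in J$, both $\sqrt m\,\hat u_i$ and $\sqrt m\,\hat v$ are at least $\eta\xi_i^{1-d}$. The first bound gives $\sum_J\xi_i^{2-2d}\le\eta^{-2}mN$, so
$$\sum_{i\in J}\mu_i\xi_i^q\le\eta^{-2}mN|v|\,\xi_*^{q-2+2d}.$$
The second gives
$$\sum_{i=1}^mM_i\xi_i^{q-d}\ge m|v|(\eta\xi_*^{1-d})^{q-d}\ge\eta^5m|v|\,\xi_*^{q-6d}.$$
The ratio of the two sums is at most $\eta^{-7}N/\xi_*\le\eta$. ■

### Proof of Lemma 5

Write $\mathcal E=\delta\langle M^3\rangle+\langle M^5\rangle/m$.

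*Step 1: a balance inequality.* If $f$ is a $C^2$ pair with $|f_j''|\le b$ on $[-2K\sqrt m,2K\sqrt m]$, then
$$\big|\langle|r|D_0f\rangle\big|\le Cb\,\mathcal E.\tag{14}$$
To see this, let $x'$ be the result of a jump by $i$ from $x\in\Sigma$, and let $\rho=\sqrt{m/H(x')}$. Invariance says that
$$\int\sum_i|r_i|\,E\big(f[\rho x']-f[x]\big)\,d\pi=0 .$$
By (7), $E(f[x']-f[x])=D_0f(u_i,v)+O(b\delta M_i^2)$. So it suffices to show that
$$E\big(f[\rho x']-f[x']\big)=O\big(b\delta M_i^2+bM_i^4/m\big).$$
If $M_i^2\ge cm$, this holds because both terms on the left are $O(bm)$. Otherwise, taking $c$ small, $|\Delta H|\le m/2$. With $\dot f(z)=zf'(z)$, Taylor's formula gives
$$f[\rho x']-f[x']=(\rho-1)\big(\dot f[x]+O(bM_i^2)\big)+O\big(bm(\rho-1)^2\big).$$
Here $\dot f[x]=O(bm)$ and $\rho-1=O(M_i^2/m)$. By (4), $E(\rho-1)=O(\delta M_i^2/m+M_i^4/m^2)$. This proves (14).

Suppose now that the lemma is false. Then $\mathcal E=o(w_m\langle M^3\rangle)$ along some sequence of triples $(m,\delta,\pi)$. Since $\langle M^5\rangle\ge\langle M^3\rangle\langle M^2\rangle\ge\langle M^3\rangle/2$, we must have $m\to\infty$. Also $\delta\to0$.

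*Step 2: moments.* Applying Lemma 3(b) to $x/\sqrt m$, for which $N\le1$, gives
$$\langle\mu M^q\rangle\le2\eta\langle M^{q+1-d}\rangle+8\eta^{-24}\langle M^3\rangle.\tag{15}$$
Let $2<q<p$. By (6) and (7), $|r|D_0h_q\le-c_qM^{q+1}+C_q\mu M^q$. Inequality (14) applies to $h_q$ with $b\le C_q/w_m$. Combining these with (15), for $d=0$ and small $\eta$, gives $\langle M^{q+1}\rangle\le C_q\langle M^3\rangle$.

By Jensen's inequality, every moment of $M$ of order less than $p+1$ is therefore bounded along the sequence. In particular $\mathcal E=o(w_m)$. Taking $q=p+1/16$ and $d=1/8$ in (15) shows that $\mu M^p$ is uniformly integrable.

*Step 3: the limit.* Draw $x$ from $\pi$, and draw $i$ and $j$ independently and uniformly. Along a subsequence, $(u_i,u_j,v)$ converges in distribution to a triple $(u,\tilde u,v)$, and $(u,v)$ has the same law as $(\tilde u,v)$. From now on $r,u',v'$ are formed with the critical coefficients and an independent $U$.

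On $\Sigma$ the average of the $u_i$ is $\sqrt{\theta/\gamma}\,v/m$, and the average of their squares is $1-v^2/m$. By uniform integrability,
$$E[u\mid\tilde u,v]=0,\qquad E[u^2\mid\tilde u,v]=1.\tag{16}$$
We claim that, under the finite measure with density $|r|$,
$$|u'|\overset d=|u|,\qquad(\tilde u,v')\overset d=(\tilde u,v).\tag{17}$$
The first identity follows from (14), with $f_2=0$ and with $f_1$ smooth and constant outside a compact set. For the second, apply invariance to $m^{-1}\sum_j\varphi(u_j,v)$, where $\varphi$ is smooth with compact support. A jump by $i$, followed by rescaling, changes this function by
$$m^{-1}\sum_j[\varphi(u_j,v')-\varphi(u_j,v)]+O\big((1+M_i^2)/m\big),$$
and we may pass to the limit.

We also claim that
$$E\big[|r|D_0h_p(u,v)\big]=0.\tag{18}$$
Let $\chi^m(z)=(m/w_m)\chi(z/\sqrt m)$. In both cases of the definition of $\chi$, we have $\chi^m\to h_p$ locally uniformly. By (9) and (14), both $\langle|r|D_0\chi^m\rangle$ and $\langle|r|S_0\chi^m(M)\rangle$ are $O(\mathcal E/w_m)$, and so tend to zero. By (7), (8) and (9), the difference of the two integrands is at most $C\mu(M^2+M^p)$ in absolute value, and is thus uniformly integrable. This difference converges locally uniformly to $|r|D_0h_p$, which proves (18).

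*Step 4: a conditional moment.* Since $1\le a_2\le2$, we have $E|1-a_2U|\le1/2$. By (5) and (6),
$$|r|\,E\big[|v'|-|v|\ \big|\ u,\tilde u,v\big]\le|r|\big(C|u|-|v|/2\big)\le Cu^2-cv^2 .$$
By (17), the left side has mean zero given $\tilde u$. Then (16) gives $E[v^2\mid\tilde u]\le C$, and hence
$$E[v^2\mid u]\le C.\tag{19}$$

*Step 5: $u$ and $v$ are bounded.* For large $L$ let $f=(h_p-L^\tau h_{p-\tau})^+$. Then $f_j(z)>0$ exactly when $|z|>L_j$, where $cL\le L_j\le CL$. At such points
$$(S_0f)_j(z)\ge\big(S_0(h_p-L^\tau h_{p-\tau})\big)_j(z)\ge cL^\tau|z|^{p-\tau}\ge cL|z|^{p-1}.$$
Since $f-h_p=O(|z|^{p-\tau})$, (17) and (18) give $E[|r|D_0f]=0$.

If $|u|\le L_1$ and $|v|\le L_2$, then $D_0f\ge0$. Otherwise, among the coordinates exceeding their thresholds, let $z$ be the largest in absolute value, and let $z^\circ$ be the other coordinate. Then $|z^\circ|\le C|z|$. Replacing $z^\circ$ by zero changes $D_0f$ by at most $C|z^\circ||z|^{p-1}$. Also $c|z|-C|z^\circ|\le|r|\le C|z|$. Therefore
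$$|r|D_0f\ge cL|z|^p-C|z^\circ||z|^p .$$
Put $Z=|u|^p1_{\{|u|>L_1\}}+|v|^p1_{\{|v|>L_2\}}$, which is integrable by Step 2. Taking expectations, and using (16) and (19) for the negative term, gives $0\ge(cL-C)EZ$. So $Z=0$ almost surely when $L$ is large.

*Step 6: they cannot be bounded.* Let $u^*\ge1$ and $v^*$ be the essential suprema of $|u|$ and $|v|$. By (17) and continuity in $U$, almost surely on $\{r\ne0\}$ the values of $|u'|$ and $|v'|$ at $U=1$ are at most $u^*$ and $v^*$ respectively.

By (16), the event $\{u\ne0,\ uv\ge0\}$ has positive probability given $(\tilde u,v)$. On this event $r\ne0$, and $|u'|\ge g|v|$ at $U=1$. Hence $u^*\ge gv^*$.

On the same event, $v'$ vanishes for some $U\in[0,1]$. So for every $\epsilon>0$ the event $\{r\ne0,\ |\tilde u|>u^*-\epsilon,\ |v'|<\epsilon\}$ has positive probability. By (17), and because $(\tilde u,v)$ has the law of $(u,v)$, so does $\{|u|>u^*-\epsilon,\ |v|<\epsilon\}$. On the latter event, for small $\epsilon$, we have $r\ne0$ and $|v'|\ge g(u^*-\epsilon)-\epsilon$ at $U=1$. Hence $v^*\ge gu^*$. Since $g^2\ge2$, the two inequalities are contradictory. ■

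### Proof of Proposition 8

We may assume that $m$ exceeds any given constant, because $Cw_m\le\bar\beta$ and $C$ is at our disposal. The next two lemmas construct the pair $\phi$ in (10).

**Lemma 9** *There is a locally Lipschitz pair $\phi^0$, depending only on $\sigma$ and $\bar\beta$, such that:*

*(i) $c\hat z^2\le z(\phi_j^0)'(z)\le C\hat z^2$ almost everywhere;*

*(ii) $\phi^0=z^2-\chi$ near zero;*

*(iii) both components of $S\phi^0$ are positive on $(0,\infty)$ for every $\beta\in[1/2,\bar\beta]$.*

**Proof:** Let $\psi_0(z)=(z^2-|z|^{p_0})^+$, with $p_0$ as in (13). For $a\in[1,2]$ the expression
$$E\psi_0\big((1-aU)z\big)+E\psi_0\big(\sqrt{a(3-a)}\,Uz\big)-\psi_0(z)$$
is nonnegative, and it is at least $(1-s_a(p_0))z^{p_0}$ for $0<z\le1$. It is therefore positive for all $z>0$ when $\psi_0$ is replaced by
$$\psi(z)=4\int_1^\infty\psi_0(z/\rho)\log\rho\,\frac{d\rho}\rho .$$
Integration by parts gives $z\psi'(z)=4\int_0^z\psi_0(t)\,dt/t$ for $z>0$. So $\psi$ is increasing in $|z|$, satisfies (i), and is asymptotic to $z^2$ at zero.

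Given $\beta\ge1/2$ and $j$, put $a=\min\{a_j,2\}$. Then $g^2\ge a(3-a)$, and $|1-a_jU|$ stochastically dominates $|1-aU|$. Hence $\psi$ satisfies (iii).

It remains to modify $\psi$ near zero. Let $f=z^2-\chi$. By (4), (7) and (9), for $0<z\le 1$,
$$(Sf)_j(z)\ge c\delta z^2+cz^4-C\delta z^2w(z).$$
Choose $z_1$ so small that on $(0,Kz_1]$ we have $\chi_j>0$, $z\le f_j'\le3z$, and $Sf>0$ for all the values of $\beta$ considered. Let $\tilde\psi(z)=(1-\eta)L^2\psi(z/L)$, with $\eta>0$ small and $L$ large, so that $\tilde\psi>f_j$ on $[z_1,Kz_1]$. Near zero, $\tilde\psi\le f_j$.

Define $\phi_j^0=\max\{f_j,\tilde\psi\}$ for $|z|\le Kz_1$ and $\phi_j^0=\tilde\psi$ for $|z|\ge z_1$. Then (i) and (ii) hold. Where $\phi_j^0(z)=\tilde\psi(z)$, we have $(S\phi^0)_j(z)\ge(S\tilde\psi)_j(z)$. Elsewhere $|z|<z_1$ and $(S\phi^0)_j(z)\ge(Sf)_j(z)$. This proves (iii). ■

Put $\epsilon_m=w_mm^{(p-\tau-2)/2}$, which tends to zero, and define
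$$\phi(z)=\phi^0(z)-\epsilon_mh_{p-\tau}(\hat z).$$
There are constants $c_1,C_1$ such that, for large $m$,
$$c_1\hat z^2\le z\phi_j'(z)\le C_1\hat z^2\quad\text{almost everywhere.}\tag{20}$$
Let $\Delta=\phi_1(u')+\phi_2(v')-\phi_1(u)-\phi_2(v)$, and put
$$\Gamma(u,v)=\frac{|r|}\nu\,E[1-e^{-\nu\Delta}],\qquad\Psi(z)=\frac{z^3}{(1+z)^2},\qquad\xi=\sqrt m\,\hat M .$$

**Lemma 10** *There is $\nu\in(0,1/(8C_1)]$, depending only on $\sigma$ and $\bar\beta$, such that for large $m$ and all $(u,v)$,*
$$\Gamma\ge c\delta\Psi(|r|)+\frac{w_m}m\Big[cM\xi^{p-\tau}-C\mu(\xi^2+\xi^p)\Big].$$

**Proof:** Let $\zeta=w(\hat M)+\epsilon_m\hat M^{p-\tau-2}$. By (8) and the definition of $\epsilon_m$, it suffices to prove
$$\Gamma\ge c\delta\Psi(|r|)+c\epsilon_mM\hat M^{p-\tau}-C\mu\hat M^2\zeta.\tag{21}$$

*Case 1: $M\le z_0$, for a small constant $z_0$.* On the relevant range, $\phi=z^2-\chi-\epsilon_mh_{p-\tau}$. Since $|\Delta|\le CM^2$, we have $\Gamma\ge|r|(D\phi-C\nu M^4)$. By (4), (7) and (9),
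$$D\phi\ge\tfrac43\delta r^2+cM^4+c\epsilon_mM^{p-\tau}-C\zeta M(\mu+\delta M).$$
By (6), $\delta M^2\le C(\delta r^2+\mu M)$. Choose $z_0$ so that the resulting term $C\zeta\delta r^2$ is at most $\frac13\delta r^2$. For small $\nu$, the term $cM^4$ absorbs $C\nu M^4$. Multiplying by $|r|$ and using (6) gives (21).

*Case 2: $M>z_0$.* It is now enough to prove $\Gamma\ge cM-C\mu$. Let
$$Z=C_1\log^+(M/|u'|)+C_1\log^+(M/|v'|),\qquad d=\phi_j(M)-\phi_j(\mu)\ge0,$$
where $j$ indexes the smaller coordinate. By (20), $\Delta\ge d-Z$.

If $r\neq 0$, each of $u'$ and $v'$ is uniform on a subinterval of $[-KM,KM]$ of length at least $c|r|$. The Cauchy–Schwarz inequality then gives $|r|Ee^{Z/(4C_1)}\le CM$. Since $(e^{\nu Z}-1)/\nu$ increases with $\nu$, there is a constant $C_2$, independent of $\nu\le 1/(8C_1)$, such that
$$\Gamma\ge\frac{|r|}\nu\big[(1-e^{-\nu d})-E(e^{\nu Z}-1)\big]\ge\frac{|r|}2\min\{d,1/\nu\}-C_2M.\tag{22}$$
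In particular $\Gamma\ge-C_2M$, which is also true when $r=0$. For any fixed $\eta>0$, this settles the case $\mu\ge\eta M$.

Suppose then that $\mu<\eta M$, with $\eta$ small enough that $|r|\ge cM$. If $M\ge L$ and $\eta\le1/L$, then $d\ge c_1\log L$ by (20). For a large constant $L$ and all small $\nu$, (22) gives $\Gamma\ge M$.

Finally, let $z_0<M<L$. Here $\Delta$ is bounded, and $S\phi^0(M)\ge c$ uniformly in $\beta$, by Lemma 9(iii) and compactness. By (7),
$$\Gamma\ge|r|\big(c-C(\eta+\epsilon_m+\nu)\big)\ge cM$$
once $\eta$ and $\nu$ are small and $m$ is large. ■

We now prove the proposition. Let $\kappa=\nu c_1/2$, assume $2\kappa(m-1)>1$, and define $V$ by (10). It is homogeneous of degree $-1-\kappa$.

*Property (b).* By (20), $e^{-\nu\phi[\rho x]}\le\prod_i\min\{1,|\rho u_i|^{-2\kappa}\}$. Bound the factor of the largest coordinate by $C'(\rho\|x\|)^{-2\kappa}$, and replace each other coordinate by the smallest. Integrating gives the upper bound. When $\|x\|=1$, the part of (10) over $[1,2]$ is at least $c'$, which gives the lower bound.

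*Property (c).* Write $u_0=v$, and use primes for the coordinates of $x+s$. If $s\in[-z,z]^J$, then (20) and $\nu C_1\le1/8$ give
$$\frac{V(x+s)}{V(x)}\le\prod_{l\in J\cup\{0\}}\max\Big\{1,\frac{|u_l|}{|u_l'|}\Big\}^{1/8}\le\prod_{l\in J\cup\{0\}}\Big(1+\frac{C'z}{|u_l'|}\Big)^{1/8}.$$
Square this, and separate the factor $l=0$ by the Cauchy–Schwarz inequality. Property (c) follows because the integral of $(1+C'z/|t|)^{1/2}$ over any interval of length $2z$ is at most a constant times $z$.

*Property (a).* Let $G(x)=\sum_i\Psi(M_i)$. The function $\Psi$ satisfies the hypotheses of Lemma 3(a), and $M\hat M^2\le4\Psi(M)$. Sum Lemma 10 over $i$, and apply both parts of Lemma 3, with $q=p$, $d=\tau$ and a small constant $\eta$. For every $x$,
$$\sum_i\Gamma(u_i,v)\ge\big[c\delta-Cw_m(1+N(x))^3\big]G(x).$$
Define
$$P_j(\rho)=\rho^\kappa e^{-\nu\phi[\rho x]}(1+N(\rho x))^jG(\rho x),\qquad I_j=\int_0^\infty P_j(\rho)\,\frac{d\rho}\rho .$$
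These integrals are finite, and $P_j$ vanishes at $0$ and at $\infty$, because $2\kappa m>1+\kappa$. By Fubini's theorem,
$$-\mathcal LV(x)=\nu\int_0^\infty\rho^{\kappa}e^{-\nu\phi[\rho x]}\sum_i\Gamma(\rho u_i,\rho v)\,\frac{d\rho}\rho\ \ge\ c\delta I_0-Cw_mI_3 .$$

By (20) and $z\Psi'(z)\le3\Psi(z)$, almost everywhere
$$\rho P_j'(\rho)\le\big(\kappa+2j+3-2\kappa N(\rho x)\big)P_j(\rho).$$
Integrating gives $2\kappa I_{j+1}\le(3\kappa+2j+3)I_j$. Hence $I_3\le CI_0$, with a constant independent of $m$. So $-\mathcal LV\ge c\delta I_0$ once $\delta\ge Cw_m$.

Finally, let $\|x\|=1$. Then $G(\rho x)\ge c'\rho$ for $\rho\ge1$. The part of (10) over $(0,1)$ is at most $1$, while the part over $[1,2]$ is at least $c'$. Therefore $I_0\ge c'V(x)$, and (a) follows by homogeneity. ■
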